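# The efficiency bound for covariate selection in randomized experiments with an additive effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariate selection rules are usually judged against the best candidate adjustment. We ask what any estimator can achieve. We study a Bernoulli experiment on $n$ fixed units with a constant additive treatment effect, outcomes of bounded mean square, and arbitrary covariates. For any open set of possible outcome vectors, the first-order minimax variance is determined by the principal Dirichlet eigenvalue of the set, up to a vanishing enlargement of the set. It follows that choosing among $M=e^{O(n)}$ lists of $o(n)$ covariates multiplies the variance of the best list by at most $M^{2/n}$, asymptotically. For every such collection of lists, this factor is sharp under independent Gaussian covariates. Bounded list-specific factors can be guaranteed for all covariates if and only if they satisfy a Kraft inequality. A one-step estimator attains the bounds and gives uniformly valid confidence intervals. No such factor exists without additivity, or for estimators that remain unbiased under heterogeneous effects.

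## 1. Introduction

Adjusting for baseline covariates is the standard way to sharpen the analysis of a randomized experiment. Lin (2013) justified the practice for a fixed number of covariates. Lei and Ding (2021) and Chiang, Matsushita and Otsu (2024) let this number grow, and Kelley and Wager (2026) compare adjustments at second order. Wager et al. (2016) tied the variance of an adjusted estimator to the prediction error of the fitted regression. They showed that the lasso is efficient when $k_0$ of $k$ covariates matter and $k_0\log k=o(n)$.

When covariates are numerous, the researcher has to choose among them. The manuscript that motivated this paper, cited below as [S], proposes a Mallows type criterion for the cross-fitted estimator. Its notion of optimality is that of Li (1987): the selected list should do about as well as the best candidate list.

Two questions remain. First, a comparison among the candidates says nothing about other estimators. The classical bound of Hahn (1998) ignores the size of the model, and the bounds of Mou, Wainwright and Bartlett (2022), which account for it, are not sharp in their constants. Second, the candidates may be exponentially many, as when all subsets of a given size are allowed. The best candidate may then be out of reach, and one would like to know by how much.

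We answer both questions to first order in the design-based model with an additive effect (Rosenbaum, 2002), assuming only that the outcomes have bounded mean square. Our first contribution is an efficiency bound for arbitrary models. A model is a subset of $\mathbb R^n$ that contains the vector of outcomes. Up to a vanishing enlargement of that set, its normalized minimax variance is $n/(4\lambda_1)$, where $\lambda_1$ is the principal Dirichlet eigenvalue. A weighted version identifies oracle inequalities with Hardy inequalities.

Our second contribution is the exact price of covariate selection. Suppose each list $p$ has $o(n)$ covariates, and the researcher wants a variance at most $c_p$ times that of list $p$, for all $p$ at once and with bounded $c_p$. This is possible for all covariate matrices if and only if $\sum_p c_p^{-n/2}\le e^{o(n)}$. For $M$ lists treated equally, the factor is $M^{2/n}$.

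The closest results concern prediction in sparse regression with Gaussian covariates. Verzelen (2012) found a risk exponential in $k_0\log(k/k_0)/n$, with unspecified constants. Guo et al. (2024) obtained the sharp constant when this ratio vanishes. The recovery threshold of Reeves, Xu and Zadik (2019) and the coding theorem of Venkataramanan, Sarkar and Tatikonda (2014) anticipate the expression $M^{2/n}$ for particular collections. Our upper bound holds for all covariates, including those for which prediction is impossible. Kraft weights are a familiar sufficient condition in model selection (Barron, Birgé and Massart, 1999). Recent lower bounds for experiments, aimed at other questions, include Sudijono, Dobriban and Tchetgen Tchetgen (2026) and Cytrynbaum (2026).

Our construction adapts Huber's (1964) least informative distribution to $\mathbb R^n$. Dirichlet eigenvalues appear in Levit (1980) and Bickel (1981) as second-order terms in fixed dimension, whereas here they determine the first-order variance. Athey et al. (2023) use score functions to exploit additive effects in independently sampled experiments.

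Section 2 gives the setup and the estimator. Section 3 presents the efficiency bound and its consequences for covariate selection. Section 4 treats inference, and Section 5 shows that additivity is needed. Proofs are in the appendix.

## 2. Setup and estimator

There are $n$ units with fixed potential outcomes $Y_i(0),Y_i(1)$ and a fixed covariate matrix $X$, which may have any number of columns. The researcher observes $X$, the assignments $T_i$, and $Y_i=Y_i(T_i)$. For $x\in\mathbb R^n$, let $|x|$ be the Euclidean norm and $\|x\|=|x|/\sqrt n$ the root mean square.

**Assumption 1.** The $T_i$ are independent Bernoulli variables with a known, fixed mean $\pi_1=1-\pi_0\in(0,1)$, and $Y_i(1)-Y_i(0)=\tau$ for all $i$.

Define the baseline outcomes $y_i=\pi_0Y_i(0)+\pi_1Y_i(1)$. Then
$$Y=y+\theta U,\qquad U_i=\frac{T_i-\pi_1}{\sqrt{\pi_1\pi_0}},\qquad \theta=\tau\sqrt{\pi_1\pi_0}. \tag{1}$$
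The vector $y$ is an unknown parameter, and $U$ is the only source of randomness. We measure an estimator $\hat\tau=\hat\theta/\sqrt{\pi_1\pi_0}$ by its normalized mean squared error
$$R(\hat\tau;y,\tau)=n\pi_1\pi_0\,E(\hat\tau-\tau)^2=nE(\hat\theta-\theta)^2 .$$

A list $p$ is a set of $k_p$ covariate indices. Let $P_p$ be the projection onto the intercept and these columns, and let $r_p$ be its rank. Put
$$\sigma_p^2(y)=\|(I-P_p)y\|^2 .$$
To first order, this is the risk of the infeasible estimator that subtracts $P_py$ from $Y$ and regresses the result on $U$.

Our estimators are built from a map $F:\mathbb R^n\to\mathbb R^n$ that plays the role of a residual vector. Let $\varepsilon=1/\log n$, $t=\varepsilon^2/16$ and $\xi\sim N(0,I_n)$, and define
$$\psi(x)=E\,F(x+\sqrt t\,\xi),\qquad d(x)=\frac{\operatorname{div}\psi(x)}{n},\qquad s(x)=\frac{\|\psi(x)\|}{d(x)} .$$
Starting from $\tilde\theta=U'Y/U'U$ and $\hat y=Y-\tilde\theta U$, we take one step:
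$$\hat\theta_F=\tilde\theta+\frac1{\sqrt n}\left[\frac{U'\psi(\hat y)}{\sqrt n\,d(\hat y)}\right]_{\log n},\qquad \hat\tau_F=\frac{\hat\theta_F}{\sqrt{\pi_1\pi_0}}. \tag{2}$$
Here $[\,\cdot\,]_b$ truncates to $[-b,b]$, and a ratio with zero denominator is set to zero. The choice $F(x)=(I-P_p)x$ gives a version of the analysis of covariance. The efficient choice, given in Section 4, is generally nonlinear.

## 3. Efficiency bound and optimal covariate selection

A model is a set $\Omega$ of possible baseline vectors. For example, it may consist of the vectors close to a sparse, smooth or tree-based function of the covariates. To cover oracle inequalities, we also specify a target risk $V(y)$. Both objects may depend on $n$ and $X$.

**Assumption 2.** For fixed constants $B$ and $C_0$, the set $\Omega$ is a nonempty open subset of $\{\|y\|<B\}$, and $V:\mathbb R^n\to[1/C_0,C_0]$ satisfies $|V(x)-V(y)|\le C_0\|x-y\|$.

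This assumption does not restrict the shape of $\Omega$, or the number and leverage of the covariates. Let $\Omega^+=\{x:\|x-y\|<\varepsilon\text{ for some }y\in\Omega\}$, and define
$$R^*(\Omega,V)=\inf_{\hat\tau}\sup_{y\in\Omega,\,|\tau|\le1}\frac{R(\hat\tau;y,\tau)}{V(y)},\qquad
\Lambda(\Omega,V)=\inf_{0\ne f\in C_c^\infty(\Omega)}\frac{4\int|\nabla f|^2}{n\int f^2/V}.$$
The first infimum runs over all estimators.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\frac1{\Lambda(\Omega,V)}-o(1)\;\le\;R^*(\Omega,V)\;\le\;\frac1{\Lambda(\Omega^+,V)}+o(1), \tag{3}$$
*where the $o(1)$ terms depend only on $n,\pi_1,B$ and $C_0$. An estimator of the form (2) attains the upper bound.*

For $V\equiv1$ we have $\Lambda=4\lambda_1(\Omega)/n$, where $\lambda_1$ is the smallest Dirichlet eigenvalue of $-\Delta$. For general $V$, the theorem links the oracle inequality $R\le V+o(1)$ to the Hardy inequality $4\int|\nabla f|^2\ge(n-o(n))\int f^2/V$.

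Some enlargement in (3) is unavoidable. Deleting a fine grid of hyperplanes from a ball makes $\Lambda$ arbitrarily large, but it does not change the averaged risk on which the lower bound for the ball rests.

We now turn to a collection of $M$ distinct lists, which may depend on $n$. Call a sequence of functions $G(y)\ge0$ *attainable* if, for every $B$, there are estimators with
$$\sup_{\|y\|<B,\,|\tau|\le1}\{R(\hat\tau;y,\tau)-G(y)\}\le o(1).$$
We first consider lists that may be long but are not too numerous.

**Corollary 1.** *Suppose Assumption 1 holds, and let $X$ be arbitrary.*

*(i) Fix $\sigma,b>0$ and a list with $r_p/n\to\alpha\in[0,1)$. For $\Omega=\{\sigma_p(y)<\sigma,\ \|P_py\|<b\}$,*
$$R^*(\Omega,1)\to\left\{\frac{(1-\alpha)^2}{\sigma^2}+\frac{\alpha^2}{b^2}\right\}^{-1}.$$

*(ii) If $\log M=o(n)$ and $\limsup\max_pr_p/n<1$, then $\min_p\sigma_p^2(y)/(1-r_p/n)^2$ is attainable. It is no longer attainable after multiplication by a constant smaller than one.*

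The expression in (ii) is the generalized cross-validation score. Its linearization $\sigma_p^2(1+2r_p/n)$ is a Mallows type criterion like that of [S]. For subexponentially many lists, this score is therefore an efficiency bound over all estimators. With exponentially many lists, the bound changes.

**Theorem 2.** *Suppose Assumption 1 holds and $\max_pk_p=o(n)$.*

*(i) Let $c_p\in[1,C_1]$, with $C_1$ fixed, be numbers that do not depend on $X$. Then $\min_pc_p\sigma_p^2(y)$ is attainable for every sequence of covariate matrices if and only if*
$$\limsup_{n\to\infty}\frac1n\log\sum_pc_p^{-n/2}\le0. \tag{4}$$

*(ii) Let $n^{-1}\log M\to\rho\in[0,\infty)$, $\sigma>0$ and $B>\sigma e^{\rho}$. Put $\Omega=\{\|y\|<B,\ \min_p\sigma_p(y)<\sigma\}$. For every sequence of covariate matrices,*
$$R^*(\Omega,1)\le\sigma^2M^{2/n}+o(1).$$
*If $X$ is drawn with independent $N(0,1)$ entries, then $R^*(\Omega,1)\ge\sigma^2M^{2/n}-o(1)$ with probability tending to one. This lower bound also holds for any assignment mechanism that depends only on $X$ and treats a share $\pi_1+o_p(1)$ of the units.*

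Under Gaussian covariates, the price depends on the collection only through its size, however the lists overlap. Stratification and rerandomization do not reduce it. For all lists of $k_0=o(n)$ out of $k$ covariates, with $k_0\log(k/k_0)=O(n)$, the factor is asymptotically $(k/k_0)^{2k_0/n}$.

Part (i) describes how the price can be shared. Give list $p$ a code length $L_p=O(n)$, with $\sum_pe^{-L_p}\le1$. Then a single estimator attains
$$\min_p\ \sigma_p^2(y)\exp(2L_p/n).$$
Every guarantee of the kind in (i) arises in this way, up to $o(n)$ terms in the code lengths.

The exponent $n/2$ comes from the sharp Sobolev inequality, which gives
$$\Lambda(\Omega,V)\ge(1-o(1))\left\{\int_\Omega(2\pi eV)^{-n/2}\right\}^{-2/n}. \tag{5}$$
Inequality (5) applies equally to nonlinear candidate adjustments.

## 4. Stochastic expansion and inference

We now specify $F$. For a probability measure $\nu$ on the closure $\bar\Omega$, let $q_\nu$ be the density of $\nu*N(0,tI_n)$, and let $I(\nu)=\int|\nabla q_\nu|^2/q_\nu$ be its Fisher information. Choose
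$$\nu^*\in\arg\min_\nu\frac{I(\nu)}{n\int V^{-1}d\nu},\qquad F_i=\big[-\partial_i\log q_{\nu^*}\big]_{n^{1/4}}. \tag{6}$$
This choice uses $\Omega$ and $V$, but neither the outcomes nor the assignments.

**Theorem 3.** *Under Assumptions 1 and 2, with $F$ as in (6), the following hold uniformly over $y\in\Omega$ and $\tau\in\mathbb R$.*

*(i) The estimator has the expansion*
$$\sqrt{n\pi_1\pi_0}\,(\hat\tau_F-\tau)=W+\zeta,\qquad W=\frac{U'\psi(y)}{\sqrt n\,d(y)},\qquad E\zeta^2\to0 .$$

*(ii) The term $W$ has mean zero and variance $s(y)^2\le(1+o(1))V(y)/\Lambda(\Omega^+,V)$. Moreover, $s(\hat y)-s(y)\to0$ in probability.*

The expansion needs neither cross-fitting nor a stability condition on $F$. The reason is that $\hat y$ differs from $y$ along the single random direction $U$. After Gaussian smoothing, the estimating function is almost linear along that direction (Lemma 2).

**Corollary 2.** *Let $z_{a/2}$ be the upper $a/2$ standard normal quantile, with $a\in(0,1)$. Under the conditions of Theorem 3,*
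$$\liminf_{n\to\infty}\ \inf_{y\in\Omega,\,\tau\in\mathbb R}P\left\{|\hat\tau_F-\tau|\le z_{a/2}\sqrt{\frac{s(\hat y)^2+\varepsilon}{n\pi_1\pi_0}}\right\}\ge1-a.$$

A hypothesized value of $\tau$ determines $y$, so $U'\psi(y)$ also gives an exact randomization test. As a test of no effect on any unit, it is valid without any restriction on $y$.

## 5. The role of additivity

The following example shows what Theorem 2 requires. Fix $\rho\in(0,\log2]$ and let $m=\lfloor\rho n/\log2\rfloor$. Take as covariates all $M=2^m$ vectors in $\{0,1\}^m\times\{0\}^{n-m}$, and let each list contain one covariate. By Theorem 2, some estimator has risk $o(1)$ whenever the effect is additive and $y$ is a column of $X$.

**Proposition 1.** *Consider this example under Bernoulli assignment.*

*(i) If $\hat\tau$ is unbiased for the average treatment effect for all potential outcomes, then $R(\hat\tau;y,0)\ge m/(4n)$ for some column $y$.*

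*(ii) Let $Y(0)=0$, let $Y(1)$ be a column, and let $\bar\tau$ be the average effect. Every estimator has $nE(\hat\tau-\bar\tau)^2\ge\pi_0m/(4n)$ for some column.*

In both parts, one candidate list fits both potential outcomes exactly, so no multiplicative guarantee is possible. Part (i) covers every cross-fitted estimator whose selection is done within the leave-one-out loop. Such estimators must predict each outcome from the others, and (2) need not.

All our results are first order, and their remainders may vanish slowly. They do not resolve the second-order terms studied in [S]. We also make no claim that (6) can be computed efficiently.

## Appendix A. Mathematical appendix

**Notation.** The positive constants $c$ and $C$ depend only on the fixed constants of the statement being proved, and $n$ is large. By mollification, the infimum defining $\Lambda$ may be taken over compactly supported Lipschitz functions.

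Write $\Lambda^+=\Lambda(\Omega^+,V)$. Since $\Omega^+\subset\{\|y\|<B+1\}$, the identity $n\int f^2=-2\int f\,y'\nabla f$ and the Cauchy–Schwarz inequality give
$$\Lambda(\Omega,V)\ge\Lambda^+\ge\frac1{C_0(B+1)^2}. \tag{7}$$
We use three lemmas.

**Lemma 1.** *Under Assumption 2, the minimizer in (6) exists. Uniformly over $y\in\Omega$,*
$$E|F(y+\sqrt t\xi)|^2\le4n/t,\qquad 2d(y)-\|\psi(y)\|^2\ge(1-o(1))\Lambda^+/V(y). \tag{8}$$
*Consequently $d(y)\ge c$ and $s(y)^2\le(1+o(1))V(y)/\Lambda^+\le C$.*

*Proof.* The probability measures on $\bar\Omega$ form a weakly compact set, and $I$ is lower semicontinuous by Fatou's lemma. Hence a minimizer exists. Let $\kappa$ be the minimum.

We first compare $\kappa$ with $\Lambda^+$. Let $\chi$ be a cutoff with values in $[0,1]$ that equals one within $\|\cdot\|$-distance $\varepsilon/2$ of $\bar\Omega$, vanishes beyond distance $3\varepsilon/4$, and has $|\nabla\chi|\le4/(\varepsilon\sqrt n)$. For $f=\chi\sqrt{q_{\nu^*}}$,
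$$\Big(4\int|\nabla f|^2\Big)^{1/2}\le I(\nu^*)^{1/2}+\frac8{\varepsilon\sqrt n},\qquad \int\frac{f^2}V\ge(1-C\varepsilon)\,P(\|\xi\|\le2)\int\frac{d\nu^*}V.$$
The second bound holds because $\|\sqrt t\xi\|\le\varepsilon/2$ when $\|\xi\|\le2$. Together with (7), these bounds give $\kappa\ge(1-o(1))\Lambda^+$.

Next, put $F^\circ=-\nabla\log q_{\nu^*}$, which has at most linear growth. For $y\in\Omega$, let $\nu_w=(1-w)\nu^*+w\delta_y$. The function
$$w\mapsto I(\nu_w)-\kappa n\int V^{-1}d\nu_w$$
is nonnegative on $[0,1]$ and vanishes at zero, so its right derivative there is nonnegative. The integrand of $I(\nu_w)$ is convex in $w$, so monotone convergence permits differentiation under the integral. The derivative of $I(\nu_w)$ at zero is $\Phi-I(\nu^*)$, where
$$\Phi=2t^{-1/2}E\,\xi'F^\circ-E|F^\circ|^2$$
and $F^\circ$ is evaluated at $y+\sqrt t\xi$. It follows that $\Phi\ge\kappa n/V(y)>0$.

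Let $N^2=E|F^\circ|^2$. Since $\Phi>0$, we have $N^2\le2N\sqrt{n/t}$. This proves the first part of (8), because $|F|\le|F^\circ|$.

The Cauchy–Schwarz and Markov inequalities give
$$\sum_iE\,\xi_i^2\,1\{|F_i^\circ|>n^{1/4}\}\le(3n)^{1/2}(N^2/\sqrt n)^{1/2}.$$
Thus $t^{-1/2}|E\,\xi'(F^\circ-F)|\le Ct^{-1/2}N^{3/2}n^{1/8}=o(n)$. Differentiating the Gaussian density gives $nd(y)=t^{-1/2}E\,\xi'F$, and Jensen's inequality gives $|\psi(y)|^2\le N^2$. Hence $2d(y)-\|\psi(y)\|^2\ge\Phi/n-o(1)$, which with (7) proves the second part of (8).

The final assertions follow from (7) and the inequality $d^2\ge\|\psi\|^2(2d-\|\psi\|^2)$. ∎

**Lemma 2.** *Suppose Assumption 1 holds, $F$ is bounded, and $E|F(y+\sqrt t\xi)|^2\le4n/t$. Put $u=U/\sqrt n$ and*
$$e_1(h)=u'\psi(y+hu)-u'\psi(y)-h\,d(y),$$
$$e_2(h)=d(y+hu)-d(y),\qquad e_3(h)=\|\psi(y+hu)-\psi(y)\|.$$
*Then, for $l=1,2,3$, the $L^2$ norm of $\sup_{|h|\le\log n}|e_l(h)|$ is at most $Cn^{-1/4}\log^5n$.*

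*Proof.* Let $\tilde u$ be an independent copy of $u$. By Hoeffding's inequality, $u'\tilde u$ is sub-Gaussian with variance proxy $C/n$. Hence, for any tensor $A$ of order $m\ge1$ with Frobenius norm $|A|$,
$$E\langle A,u^{\otimes m}\rangle^2\le|A|^2\,|Eu^{\otimes2m}|=|A|^2\{E(u'\tilde u)^{2m}\}^{1/2}\le|A|^2(Cm/n)^{m/2}. \tag{9}$$

Expand each $F_i(y+\sqrt t\xi)$ in Hermite polynomials, and use $E\,\mathrm{He}_\alpha(\xi+a)=a^\alpha$. This gives the entire power series
$$\psi_i(y+\sqrt t\,a)=\sum_{j\ge0}\frac{\langle A_{j,i},a^{\otimes j}\rangle}{\sqrt{j!}},\qquad \sum_{i,j}|A_{j,i}|^2=E|F(y+\sqrt t\xi)|^2\le N^2:=\frac{4n}t,$$
where $A_{j,i}$ is a symmetric tensor of order $j$. Let $A_j=(A_{j,i})_i$, a tensor of order $j+1$.

Take $a=hu/\sqrt t$, so that $|h|/\sqrt t\le x:=4\log^2n$. We bound each supremum term by term. Since $j(j+1)^{(j+1)/4}/\sqrt{j!}\le C^j$ for $j\ge1$, each series below is dominated by a geometric series with ratio $Cxn^{-1/4}=o(1)$.

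For $e_1$, note that $d(y)=\operatorname{tr}A_1/(n\sqrt t)$. The term $j=1$ is therefore $(h/\sqrt t)(u'A_1u-\operatorname{tr}A_1/n)$. Since $\operatorname{Var}(U'A_1U)\le C|A_1|^2$, it contributes at most $CxN/n$. By (9), the other terms contribute at most
$$N\sum_{j\ge2}\frac{x^j\{C(j+1)/n\}^{(j+1)/4}}{\sqrt{j!}}\le CNx^2n^{-3/4}.$$

For $e_2$, taking the divergence contracts two indices of $A_j$, which multiplies its norm by at most $\sqrt n$. The bound is therefore
$$\frac N{\sqrt{nt}}\sum_{j\ge2}\frac{j\,x^{j-1}(Cj/n)^{(j-1)/4}}{\sqrt{j!}}\le\frac{CNx}{\sqrt{nt}}\,n^{-1/4}.$$

For $e_3$, applying (9) to each coordinate gives the bound $CNxn^{-3/4}$. Substituting $N=8\sqrt n\log n$ completes the proof. ∎

**Lemma 3.** *Consider $M$ distinct lists with $\max_pk_p=o(n)$ and $n^{-1}\log M\to\rho<\infty$. If all entries of $X$ and $y$ are independent $N(0,1)$, then $\min_p\sigma_p^2(y)\le e^{-2\rho}+o_p(1)$.*

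*Proof.* The case $\rho=0$ follows from $\sigma_p(y)\le\|y\|$, so let $\rho>0$. Keep only the lists of the most common size $l$. This changes $\log M$ by $o(n)$.

*Step 1: weights.* Draw a list $S=\{j_1<\dots<j_l\}$ uniformly. Give its $i$th element the weight
$$w_S(j_i)=-\log P(j_i\mid j_1,\dots,j_{i-1}).$$
For $J\subset S$, let $w_S(J)$ be the total weight of $J$, so that $w_S(S)=\log M$. Let $\mu(J)$ be the fraction of lists that contain $J$. We claim that
$$E\sum_{J\subset S}\mu(J)e^{w_S(J)}\le4^l. \tag{10}$$

Fix a set $D\subset\{1,\dots,l\}$ of positions, and let $S_D=\{j_i:i\in D\}$. Then
$$E\,\mu(S_D)e^{w_S(S_D)}=\sum_S\mu(S_D)\prod_{i\notin D}P(j_i\mid j_1,\dots,j_{i-1})\le\sum_{|J|=|D|}\mu(J)=\binom l{|D|}.$$
The inequality holds because, for a fixed value of $S_D$, the products sum to at most one, as one sees by summing from the last position backwards. Summing over $D$ proves (10).

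*Step 2: a planted model.* Put $\sigma^2=M^{-2/n}$. Let $\beta^S$ be supported on $S$, with
$$\beta^S_j=\{(1-\sigma^2)w_S(j)/\log M\}^{1/2},$$
so that $|\beta^S|^2=1-\sigma^2$. Let $\mathbb Q$ be the law of $(X,y)$ in the lemma. Let $\mathbb P$ be its law when instead $y=X\beta^S+\sigma\xi$, with $S$ uniform. We show that $\mathrm{KL}(\mathbb P,\mathbb Q)=o(n)$.

Write $\phi_v$ for the $N(0,vI_n)$ density. Then
$$\frac{d\mathbb P}{d\mathbb Q}=\frac1M\sum_{S'}\frac{\phi_{\sigma^2}(y-X\beta^{S'})}{\phi_1(y)}.$$
Given $(S,X_S,y)$, the columns outside $S$ are still independent standard Gaussian vectors. We apply Jensen's inequality to these columns, as in the soft-covering argument of Hou and Kramer (2013):
$$\mathrm{KL}(\mathbb P,\mathbb Q)\le E\log\frac1M\sum_{S'}\frac{\phi_v(y-X_J\beta_J^{S'})}{\phi_1(y)},$$
where $J=S\cap S'$ and $v=\sigma^2+|\beta^{S'}_{S'\setminus J}|^2\in[\sigma^2,1]$.

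Let $\Gamma=[X_S,\xi]$, and let $\eta$ be the operator norm of $\Gamma'\Gamma/n-I$. The standard bound for Gaussian matrices gives $E\eta\le C\sqrt{(l+1)/n}=o(1)$. We can write $y-X_J\beta^{S'}_J=\Gamma b$ with $1-|\beta^S_J|^2\le|b|^2\le5$, and $y=\Gamma b_0$ with $|b_0|=1$. Therefore
$$\log\frac{\phi_v(y-X_J\beta_J^{S'})}{\phi_1(y)}\le\frac n2\Big(1-\log v-\frac{|b|^2}v\Big)+Cn\eta\le-\frac n2\log(1-|\beta^S_J|^2)+Cn\eta .$$
By concavity of the logarithm,
$$\log(1-|\beta_J^S|^2)\ge\frac{w_S(J)}{\log M}\log\sigma^2=-\frac{2w_S(J)}n.$$
At most $M\mu(J)$ lists $S'$ have $S\cap S'=J$. Hence (10) and Jensen's inequality give
$$\mathrm{KL}(\mathbb P,\mathbb Q)\le Cn\,E\eta+l\log4=o(n).$$

*Step 3: concentration.* The function $g(X,y)=\min_S|y-X\beta^S|$ is $\sqrt2$-Lipschitz. The event $\mathcal A=\{g\le\sigma\sqrt n+n^{1/4}\}$ has $\mathbb P(\mathcal A)\to1$. Since
$$\mathrm{KL}(\mathbb P,\mathbb Q)\ge-\mathbb P(\mathcal A)\log\mathbb Q(\mathcal A)-\log2,$$
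we obtain $\mathbb Q(\mathcal A)\ge e^{-o(n)}$. Gaussian concentration gives $\mathbb Q(|g-E_{\mathbb Q}g|\ge r)\le2e^{-r^2/4}$. It follows that $E_{\mathbb Q}g\le(\sigma+o(1))\sqrt n$, and then that $g\le(\sigma+o_p(1))\sqrt n$ under $\mathbb Q$. Finally, $\min_p\sigma_p(y)\le g/\sqrt n$. ∎

### A.1. Proof of Theorem 1

The upper bound follows from Theorem 3 and (7). The proof of Theorem 3 uses only Lemmas 1 and 2.

For the lower bound we use a weighted van Trees argument (see Gill and Levit, 1995). Suppose that $R(\hat\tau;y,\tau)\le rV(y)$ for all $y\in\Omega$ and $|\tau|\le1$. Fix a smooth function $g$ supported in $|\theta|<\sqrt{\pi_1\pi_0}$ with $\int g^2=1$. For $f\in C_c^\infty(\Omega)$, put
$$H(y,\theta)=\frac{g(\theta)^2f(y)^2}{V(y)},\qquad K=\int\frac{f^2}V,\qquad \mathcal D=\partial_\theta-U'\nabla_y .$$
For fixed $U$, the operator $\mathcal D$ is differentiation in $\theta$ with the data $Y=y+\theta U$ held fixed. Change variables to $(Y,\theta)$ and integrate by parts in $\theta$. This gives
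$$\iint(\hat\theta-\theta)\,\mathcal DH\,dy\,d\theta=K.$$
Also,
$$\mathcal DH=\frac{gf}V\left\{2\dot gf-g\,U'\Big(2\nabla f-\frac{f\nabla V}V\Big)\right\}.$$
Take expectations over $U$ and apply the Cauchy–Schwarz inequality, which also justifies the integrability used above. Since $EU=0$ and $EUU'=I$,
$$K^2\le\frac{rK}n\left\{4\int\dot g^2\int f^2+\int\Big|2\nabla f-\frac{f\nabla V}V\Big|^2\right\}.$$
Now $\int f^2\le C_0K$ and $|\nabla V|\le C_0/\sqrt n$, so
$$\sqrt{nK/r}\le\Big(4\int|\nabla f|^2\Big)^{1/2}+C\sqrt K.$$
Taking the infimum over $f$ yields $r\ge\{\Lambda(\Omega,V)^{1/2}+C/\sqrt n\}^{-2}$. With (7), this is the lower bound. ∎

### A.2. Proof of Corollary 1

(i) A ball of radius $a$ in $\mathbb R^m$ has $\lambda_1=j_m^2/a^2$, where $j_m=m/2+O(m^{1/3})$ is the first positive zero of the Bessel function of order $m/2-1$. The set $\Omega$ is a product of balls of dimensions $n-r_p$ and $r_p$, with radii $\sigma\sqrt n$ and $b\sqrt n$. Principal eigenvalues add over products, so
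$$\Lambda(\Omega,1)\to(1-\alpha)^2/\sigma^2+\alpha^2/b^2 .$$
The set $\Omega^+$ lies in the product with radii $(\sigma+\varepsilon)\sqrt n$ and $(b+\varepsilon)\sqrt n$, so $\Lambda(\Omega^+,1)$ has the same limit. Theorem 1 gives the result.

(ii) Fix $B$ and $\delta>0$, and let $\Omega=\{\|y\|<B\}$. Put $V_p=\sigma_p^2/(1-r_p/n)^2+\delta$ and $V=\min_pV_p$. Cap $V$ at a constant large enough to leave it unchanged on $\{\|y\|<B+1\}$. Then Assumption 2 holds.

Hardy's inequality in $\mathbb R^m$, for $m\ge3$, states that $4\int|\nabla f|^2\ge(m-2)^2\int f^2/|x|^2$. Applied orthogonally to the range of $P_p$, it gives $4\int|\nabla f|^2\ge(n-o(n))\int f^2/V_p$, uniformly in $p$.

We combine these inequalities by the standard localization formula for Schrödinger operators. Let $\beta=\sqrt{n\log(2M)}$ and $\chi_p^2=e^{-\beta V_p}/\sum_{p'}e^{-\beta V_{p'}}$. On $\Omega^+$,
$$\sum_p|\nabla\chi_p|^2\le\frac{C\beta^2}n=o(n),\qquad \sum_p\chi_p^2V_p\le V+\frac{\log M}\beta=V+o(1).$$
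Since $\sum_p\chi_p^2=1$, Jensen's inequality gives, for $f\in C_c^\infty(\Omega^+)$,
$$4\int|\nabla f|^2=4\sum_p\int|\nabla(\chi_pf)|^2-4\int f^2\sum_p|\nabla\chi_p|^2\ge(n-o(n))\int\frac{f^2}V .$$
Thus $\Lambda^+\ge1-o(1)$. Attainability follows from Theorem 1 by letting $\delta\to0$ slowly.

For sharpness, take any list and a subsequence along which $r_p/n$ converges. Then apply (i) with $\sigma=1$ and $b$ large. ∎

### A.3. Proof of Theorem 2

*Upper bounds.* The sharp Sobolev inequality (Talenti, 1976) states that, for $n\ge3$ and $f\in C_c^\infty(\mathbb R^n)$,
$$\int|\nabla f|^2\ge S_n\Big(\int|f|^{\frac{2n}{n-2}}\Big)^{\frac{n-2}n},\qquad S_n=\pi n(n-2)\left\{\frac{\Gamma(n/2)}{\Gamma(n)}\right\}^{2/n}.$$
Stirling's formula gives $4S_n/n\to2\pi e$. Applying Hölder's inequality to $\int f^2/V$ then proves (5).

Assume (4). Fix $B$ and $\delta>0$. Let $\Omega=\{\|y\|<B\}$ and $V=\min_pc_p\sigma_p^2+\delta$, capped as in A.2. With $\delta'=\delta/C_1$,
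$$\int_{\Omega^+}(2\pi eV)^{-n/2}\le\sum_pc_p^{-n/2}\int_{\|y\|<B+1}\{2\pi e(\sigma_p^2(y)+\delta')\}^{-n/2}\,dy. \tag{11}$$

A ball of radius $a$ in $\mathbb R^m$ has volume at most $(2\pi ea^2/m)^{m/2}$. Hence, for $x\ge\delta'$, the set $\{\|y\|<B+1,\ \sigma_p^2+\delta'\le x\}$ has volume at most
$$\left\{\frac{2\pi e(B+1)^2n}{r_p}\right\}^{r_p/2}\left\{\frac{2\pi e\,xn}{n-r_p}\right\}^{(n-r_p)/2}\le(2\pi ex)^{n/2}e^{o(n)},$$
uniformly in $p$ and $x$, because $\max_pr_p=o(n)$. Split the range of $\sigma_p^2+\delta'$ into $O(n)$ intervals whose endpoints have ratio $1+1/n$. This shows that each integral on the right of (11) is at most $e^{o(n)}$.

By (4) and (5), $\Lambda^+\ge1-o(1)$. Applying Theorem 1 and letting $\delta\to0$ slowly proves sufficiency in (i). The choice $c_p=M^{2/n}$ gives the upper bound in (ii).

*Lower bounds.* We first show that if sets $\mathcal G_n$ have probability tending to one under $N(0,vI_n)$, then every estimator satisfies
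$$\sup_{y\in\mathcal G_n,\,|\tau|\le1}R(\hat\tau;y,\tau)\ge v-o(1). \tag{12}$$
Draw $y\sim N(0,vI_n)$ and $\theta\sim N(0,n^{-1/2})$, independently of each other and of $U$. The posterior of $\theta$ is normal with variance $(\sqrt n+|U|^2/v)^{-1}$. For every assignment mechanism in the theorem, $|U|^2/n\to1$ in probability. A normal law gives the largest mass to intervals centered at its mean, so for each $A>0$,
$$E\min\{n(\hat\theta-\theta)^2,A\}\ge E\min\{v\xi_1^2,A\}-o(1).$$
The event that $y\notin\mathcal G_n$ or $|\tau|>1$ contributes $o(1)$ to the left side. Letting $A\to\infty$ proves (12).

For (ii), take any $v<\sigma^2e^{2\rho}$. By Lemma 3 and Fubini's theorem, the $N(0,vI_n)$ measure of $\Omega$ tends to one in probability over $X$. Apply (12) and let $v\uparrow\sigma^2e^{2\rho}$.

For necessity in (i), suppose that $\sum_pc_p^{-n/2}\ge e^{\gamma n}$ along a subsequence, for some $\gamma>0$. Group the lists by the value of $\lceil n\log c_p\rceil$. There are $O(n)$ groups, so for some bounded $\bar c_n\ge1$, at least $(\bar c_ne^\gamma)^{n/2}$ lists have $c_p\le\bar c_n$. Keep exactly $\lceil(\bar c_ne^\gamma)^{n/2}\rceil$ of them, and pass to a subsequence on which $\bar c_n$ converges.

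By Lemma 3, there are covariate matrices for which
$$\mathcal G_n=\{\|y\|<2,\ \min_pc_p\sigma_p^2(y)\le e^{-\gamma/2}\}$$
has $N(0,I_n)$ probability tending to one. Attainability would give risk at most $e^{-\gamma/2}+o(1)$ on $\mathcal G_n$. This contradicts (12) with $v=1$. ∎

### A.4. Proofs of Theorem 3 and Corollary 2

The mean and variance of $W$ follow from its definition, and the variance bound is in Lemma 1.

Let $h=\sqrt n(\tilde\theta-\theta)=\sqrt n\,U'y/|U|^2$, so that $\hat y=y-hu$. Since $|U|^2\ge cn$, $\|y\|\le B$ and $s(y)\le C$, both $h$ and $W$ have uniformly sub-Gaussian tails. Let $\mathcal E$ be the event that $|h|$ and $|W|$ are at most $(\log n)/4$ and that the three suprema in Lemma 2 are at most $n^{-1/8}$. Then
$$P(\mathcal E^c)\le Cn^{-1/4}\log^{10}n.$$

On $\mathcal E$, write $e_l=e_l(-h)$. Since $d(y)\ge c$,
$$\frac{u'\psi(\hat y)}{d(\hat y)}=\frac{d(y)(W-h)+e_1}{d(y)+e_2}=W-h+O(n^{-1/8}\log n).$$
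The truncation in (2) is therefore inactive on $\mathcal E$, and there
$$|\zeta|\le Cn^{-1/8}\log n,\qquad|s(\hat y)-s(y)|\le Cn^{-1/8}. \tag{13}$$
Off $\mathcal E$ we have $|\zeta|\le|h|+|W|+\log n$, so the Cauchy–Schwarz inequality gives $E\zeta^21_{\mathcal E^c}\to0$. None of these bounds depends on $\tau$. This proves Theorem 3.

By (13), the interval in Corollary 2 covers $\tau$ whenever $\mathcal E$ occurs and $|W|\le z_{a/2}\{s(y)^2+\varepsilon/2\}^{1/2}$. If $s(y)<\varepsilon$, the latter event has probability $1-O(\varepsilon)$ by Chebyshev's inequality. If $s(y)\ge\varepsilon$, note that each coefficient of $W$ is $O(n^{-1/4})$, because $|\psi_i|\le n^{1/4}$. The Berry–Esseen theorem then gives probability at least $1-a-Cn^{-1/4}/\varepsilon$. ∎

### A.5. Proof of Proposition 1

(i) The argument is a simple form of the link between unbiasedness and leave-one-out prediction in Spiess (2025). Fix $i$, and set $Y_j(0)=Y_j(1)=y_j$ for $j\ne i$. Let $g_w(x)=E[\hat\tau\mid T_i=w]$ when $Y_i(w)=x$. Unbiasedness requires
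$$\pi_1g_1(x)+\pi_0g_0(x')=(x-x')/n\quad\text{for all }x,x'.$$
Hence, in the population with baseline $y$ and no effect,
$$E[\hat\tau U_i]=\sqrt{\pi_1\pi_0}\,\{g_1(y_i)-g_0(y_i)\}=\frac{y_i-b_i}{n\sqrt{\pi_1\pi_0}},$$
where $b_i$ does not depend on $y_i$. Bessel's inequality gives $R(\hat\tau;y,0)\ge n^{-1}\sum_i(y_i-b_i)^2$. Averaged over a uniformly chosen column, each of the first $m$ terms of the sum is at least $1/4$.

(ii) Choose the column uniformly. Given the data, the values $Y_i(1)$ of the control units with $i\le m$ are independent fair coin flips. The expected posterior variance of $\bar\tau$ is therefore $\pi_0m/(4n^2)$. ∎

## References

[S] Manuscript on Mallows type covariate selection and higher-order accurate standard errors for the cross-fitted estimator in randomized experiments.

Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *J. R. Stat. Soc. B* 85.

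Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9.

Chiang, H. D., Matsushita, Y. and Otsu, T. (2024). Regression adjustment in randomized controlled trials with many covariates. arXiv:2302.00469.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

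Hou, J. and Kramer, G. (2013). Informational divergence approximations to product distributions. *Canadian Workshop on Information Theory*.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Kelley, A. and Wager, S. (2026). Higher order asymptotics of regression adjustment estimators for causal inference. arXiv:2610.32023.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Levit, B. Y. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.* 15.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.* 7.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

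Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Rosenbaum, P. R. (2002). Covariance adjustment in randomized experiments and observational studies. *Statist. Sci.* 17.

Spiess, J. (2025). Optimal estimation when researcher and social preferences are misaligned. *Econometrica* 93.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Talenti, G. (1976). Best constant in Sobolev inequality. *Ann. Mat. Pura Appl.* 110.

Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* 60.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. *Proc. Natl. Acad. Sci.* 113.
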